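# A TWO-LEVEL ALGORITHM FOR TWO-STAGE LINEAR PROGRAMS WITH POLYNOMIALLY MANY CYCLES

Claude

*Autonomous unpublished manuscript*

**Abstract** Aonuma proved that his two-level algorithm for two-stage linear programs is finite under a non-degeneracy assumption. We keep his coupling problem and optimality test, and in each cycle try at most two further pairs of bases, selected from the outcomes of earlier comparisons. Suppose that the program has a finite optimum, that a feasible allocation is given, and that each submodel has $r$ independent rows and $n$ columns. Then the method terminates in $O(r^2n\log(2n/r))$ cycles for all real data, degenerate or not. A randomized version needs $O(r^5\log(2r)\log(2n))$ cycles in expectation. In contrast, the original algorithm can need exponentially many cycles, however its direction-finding bases are chosen. Our bounds count cycles, not arithmetic operations: the selection rule we give takes exponential time.

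## 1. Introduction.

A plan for two periods which share some resources leads to the linear program

$$
[P]:\qquad
\begin{aligned}
\text{Maximize}\quad & c^1x^1+c^2x^2\\
\text{s.t.}\quad & A^1x^1+Ey=b^1,\\
& A^2x^2-Ey=b^2,\qquad x^1,x^2,y\ge 0 .
\end{aligned}
$$

Here $A^i$ is an $r\times n$ matrix of rank $r$, and the allocation $y$ has $m$ components, $1\le m\le r$. The last $m$ rows of $E$ form an identity matrix. Its other rows are zero and correspond to constraints local to a period. The data are arbitrary real numbers. As in Aonuma [2], we assume throughout that [P] has a finite optimum and that we know an allocation $y^0\ge0$ for which both submodels are feasible.

The algorithm of [2], which develops Beale's method [4], fixes one basis for each submodel and adjusts $y$ by a *coupling problem* in $m$ variables. The plan is always feasible, and the coupling problem never grows. Theorem 7 of [2] states that the algorithm is finite under non-degeneracy. Its proof bounds the number of cycles by the number of pairs of bases, which is exponential.

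We present an algorithm with the following properties.

(1) A cycle consists of at most three of Aonuma's coupling problems and one optimality test. Apart from the data, $O(r^2)$ real numbers are stored.

(2) The current plan is feasible, and its objective value never decreases.

(3) The number of cycles is polynomial in $r$ and $n$ alone, with no assumption on degeneracy.

To our knowledge, no earlier method combines (1) and (3). The pivot rules of Kalai [14] and of Matoušek, Sharir and Welzl [18] work with one basis at a time, but their bounds are only subexponential. Cutting-plane methods have bounds which involve the length or the conditioning of the data; see Dadush, Végh and Zambelli [7]. Clarkson's method [6] and its distributed version [3] need only $O(r\log n)$ rounds, but their central problem has on the order of $r^2$ columns, and hence $r^3$ entries. Finally, a strongly polynomial algorithm for general linear programs has recently been given by OpenAI and accelerated by Li, Tang and Fang; see [16]. It is steered by the magnitudes of subdeterminants of the whole program, whereas our coordinator records only which of two pairs of bases was better.

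We do not improve the arithmetic bound of [16]. Our selection rule uses no numerical data and works in polynomial space, but we do not know how to evaluate it in polynomial time. The result concerns the number of coupling problems, which is the measure of convergence used in [2].

The rule combines known ideas. Majority voting over the remaining hypotheses is the halving method of learning theory (Littlestone [17], Hegedüs [13]), and Fredman [9] exploited a small set of possible orders in sorting. We count the orders by Warren's theorem [21], as Goodman and Pollack [11] counted point configurations. Grigoriev [12] and Chen, Li and Yannakakis [5] obtained polynomial bounds on the number of tests, likewise without a polynomial time bound, for point location and for fixed points respectively.

Section 2 contains the algorithm and its bounds. Section 3 shows that the original algorithm has no such bound. Section 4 treats the nonlinear preference function considered in [2].

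## 2. A Two-level Algorithm with Trial Bases.

Write the constraints of [P] as $Ax=b$, $x\ge0$. The matrix $A$ has $d=2r$ rows and $N=2n+m$ columns. Let $Y$ be the set of columns of $y$, and put

$$M=\binom Nd,\qquad p=2(rn+r+n).$$

Thus $p$ is the number of data entries. A prime on a vector denotes transposition.

A *pair* $B=(B_1,B_2)$ consists of $r$ column indices from each submodel. We also write $B_i$ for the corresponding matrix. The pair is *regular* if both matrices are non-singular. Let $B^0$ be a pair of optimal bases of the two subproblems at $y^0$.

To deal with degeneracy we use the classical perturbation

$$b(\varepsilon)=b+A_{B^0}(\varepsilon,\varepsilon^2,\dots,\varepsilon^d)',$$

and call the resulting program $[P_\varepsilon]$. Here $\varepsilon>0$ is arbitrarily small. In computation, polynomials in $\varepsilon$ are stored as coefficient vectors and compared lexicographically.

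**Lemma 1.** $[P_\varepsilon]$ is bounded and has a feasible solution supported on $B^0\cup Y$. In each of its feasible bases all basic variables are positive, and each such basis is feasible for [P].

*Proof:* At $y^0$ the perturbation adds positive amounts to the variables of $B^0$. The dual feasible region is that of [P], which is non-empty. For a basis $G$, the coefficient vectors of the basic variables are the rows of $A_G^{-1}[\,b,A_{B^0}]$. None of them is zero, since $A_G^{-1}A_{B^0}$ is non-singular. The last assertion follows by letting $\varepsilon\to0$. ∎

For a regular pair put

$$S^1(y)=B_1^{-1}(b^1(\varepsilon)-Ey),\qquad S^2(y)=B_2^{-1}(b^2(\varepsilon)+Ey).$$

*Coupling Problem.*

$$P_c(B):\quad \max\ c_{B_1}S^1(y)+c_{B_2}S^2(y)\quad\text{s.t.}\quad S^1(y)\ge0,\ \ S^2(y)\ge0,\ \ y\ge0 .$$

Apart from the perturbation and an affine change of variables, this is the coupling problem of [2]. It is also $[P_\varepsilon]$ restricted to the columns $B\cup Y$. Let $v(B)$ be its optimal value, with $v(B)=-\infty$ if it is infeasible or $B$ is not regular.

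Suppose $v(B)>-\infty$. Let $G\subset B\cup Y$ be an optimal basis of the restricted program, $y^*$ its allocation, and $(u^1,u^2)$ its dual solution. The multipliers $\mu^i$ of the constraints $S^i(y)\ge0$ vanish wherever $S^i(y^*)$ is positive. Submodel $i$ obtains its prices from them by

$$u^{i\prime}=(c_{B_i}+\mu^{i\prime})B_i^{-1}.\tag{2.1}$$

The next lemma is the Beale–Aonuma optimality test, together with an exchange which does not require $B_i$ to be optimal for its subproblem.

**Lemma 2.** If $c_j\le u^{i\prime}a_j$ for every column $a_j$ of $A^i$ $(i=1,2)$, then $G$ is optimal for [P]. Otherwise one exchange in $B_1$ or $B_2$ gives a pair $B^+$ with $v(B^+)>v(B)$.

*Proof:* The columns of $Y$ already have non-positive reduced costs. In the first case $G$ is therefore dual feasible, and it is primal feasible by Lemma 1.

Otherwise let $c_j>u^{i\prime}a_j$ and $\hat a=B_i^{-1}a_j$. Let $\Gamma_i$ be the set of rows in which $S^i(y^*)$ vanishes. By Lemma 1 the variables of these rows do not belong to $G$.

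If $\hat a$ has a non-zero entry in $\Gamma_i$, exchange the variable of that row for $j$. The new pair is regular, and $B^+\cup Y$ contains $G$ and $j$. Since $G$ is non-degenerate and $j$ has a positive reduced cost, $v(B^+)>v(B)$.

If $\hat a$ vanishes on $\Gamma_i$, then $\mu^{i\prime}\hat a=0$, and (2.1) gives $c_j>c_{B_i}\hat a$. Enter $j$ by an ordinary simplex pivot in submodel $i$, with $y^*$ fixed. A pivot row exists because $[P_\varepsilon]$ is bounded. It lies outside $\Gamma_i$, so the step is positive and the objective value increases. ∎

Write $B\succ T$ if $v(B)>v(T)$, breaking ties by a fixed enumeration of the pairs. We call this total order the *true order*. The coordinator does not know it, but there are few possibilities for it.

We use Warren's theorem in the following form [21], [1]: if $s\ge p$, then $s$ real polynomials of degree at most $D$ in $p$ variables take at most $(8eDs/p)^p$ sign vectors in $\{-,0,+\}^s$.

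**Lemma 3.** There is a list $\mathcal L_0$ of at most $(87M^3)^p$ total orders of the pairs, repetitions allowed, which contains the true order and depends only on $m,r,n$ and the index set $B^0$.

*Proof:* Regard the $p$ data entries as variables. For each set $G$ of $d$ columns put

$$\Delta_G=\det A_G,\qquad X_G=\operatorname{adj}(A_G)[\,b,A_{B^0}],\qquad W_G=c_GX_G .$$

Consider, for all $G$ and $H$, the polynomial $\Delta_G$ and the entries of $X_G$ and of $\Delta_HW_G-\Delta_GW_H$. Their degrees are at most $D=2d+1$. Since $M\ge N\ge d+1$, their number is at most

$$M(1+d(d+1))+M^2(d+1)\le(d+1)^2M^2=s,$$

and $s\ge p$.

The set $G$ is a feasible basis of $[P_\varepsilon]$ exactly when $\Delta_G\ne0$ and all rows of $X_G/\Delta_G$ are lexicographically positive. Its objective value $w(G)$ then has the coefficient vector $W_G/\Delta_G$. For all other $G$ put $w(G)=-\infty$. The signs of our polynomials thus determine every comparison between the values $w(G)$. They also determine which pairs are regular, and for a regular pair

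$$v(B)=\max\{w(G):G\subset B\cup Y\}.$$

Hence a sign vector determines a total order of the pairs. Let $\mathcal L_0$ have one entry for each sign vector that occurs. As $p\ge(d+1)^2/2$ and $D\le2M$, we have $8eDs/p\le32eM^3<87M^3$. ∎

Let $\mathcal L$ be a non-empty sublist of $\mathcal L_0$. We say that $B$ *dominates* $T$ if $B$ is above $T$ in more than two thirds of the entries of $\mathcal L$.

**Lemma 4.** Either there are two distinct pairs neither of which dominates the other, or there is a pair which dominates all the others.

*Proof:* Suppose that of any two pairs one dominates the other. Three sublists, each with more than two thirds of the entries, have an entry in common. That entry is a total order, so domination has no cycle of length three. Domination is therefore transitive, and it has a greatest element. ∎

We can now state the method.

**Algorithm.**

*Step 0.* Solve the subproblems at $y^0$, and then $P_c(B^0)$. Put $B=B^0$ and $\mathcal L=\mathcal L_0$.

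*Step 1.* Make one of the following trials.

(a) If there are distinct pairs $T,\tilde T$ neither of which dominates the other, take the first two such pairs and solve their coupling problems. Delete from $\mathcal L$ the entries which order $T$ and $\tilde T$ wrongly.

(b) Otherwise let $T=\tilde T$ be the pair which dominates all the others, and solve its coupling problem.

Replace $B$ by the highest of $B,T,\tilde T$ in the true order.

*Step 2.* Apply the test of Lemma 2 to $B$. If it is passed, put $\varepsilon=0$ and stop.

*Step 3.* Find $B^+$ by Lemma 2 and solve $P_c(B^+)$. Delete from $\mathcal L$ the entries in which $T$ is above $B^+$. Put $B=B^+$ and go to Step 1.

A *cycle* is one pass through Steps 1–3. The *current plan* is the solution of $P_c(B)$ at $\varepsilon=0$.

Notes:

1) Step 3 may use any procedure which returns a pair of greater value. For example, it may exchange several columns or re-solve the subproblems, as in [2].

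2) The list $\mathcal L$ need not be stored, since it is determined by the recorded comparisons between index sets. The sign vectors of $s$ integer polynomials of degree at most $D$ in $p$ variables, with coefficients of $L$ bits, can be enumerated in work space $(\log L)(p\log(sD))^{O(1)}$ (Renegar; see [15]). The coefficients of our polynomials can be generated in polynomial space by expanding the determinants. By regenerating each coefficient and sign when it is needed, the votes in Step 1 are counted in space polynomial in $r$ and $n$, though in exponential time.

3) For $K$ stages, replace pairs by $K$-tuples of bases. The coupling problem then has $(K-1)m$ variables. With $d=Kr$ and $p=K(rn+r+n)$, the same proofs give $O(K^2r^2n\log(2n/r))$ cycles.

**Theorem 1.** Under the assumptions of Section 1, and with no non-degeneracy assumption, the current plan is always feasible and its objective value never decreases. The algorithm stops with an optimal solution of [P] after at most

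$$\Lambda=1+p\log_{3/2}(87M^3)=O\big(r^2n\log(2n/r)\big)$$

cycles.

*Proof:* We have $v(B^0)>-\infty$, and $v(B)$ never decreases. Lemmas 1 and 2 give the assertions on feasibility, monotonicity and optimality.

In Step 3 we have $v(B^+)>v(B)\ge v(T)$. Hence neither Step 1 nor Step 3 deletes the true order, and $\mathcal L$ never becomes empty.

Consider a cycle in which the algorithm does not stop. In case (a), each outcome of the comparison agrees with at most two thirds of $\mathcal L$. In case (b), $B^+$ differs from $T$ and is therefore dominated by $T$, so Step 3 leaves less than one third of $\mathcal L$. After $k$ such cycles,

$$1\le|\mathcal L|\le(2/3)^k(87M^3)^p .$$

This gives the bound $\Lambda$. Finally, $p\le6rn$ and $\log M\le 2r\log(3en/2r)$. ∎

When the columns are much more numerous than the rows, Theorem 1 can be combined with Clarkson's sampling without enlarging the coupling problem. We use his result in the following form [6], [10].

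Let $f$ be a monotone function on the subsets of a finite set $X$, and say that $j$ *violates* $Q$ if $f(Q\cup\{j\})>f(Q)$. Assume that nested sets of equal value have the same violators, and that every set has a subset of at most $d$ elements with the same value. Then a set without violators is found in $O(d\log|X|)$ rounds in expectation. A round draws a set of at most $6d^2$ elements according to integer weights, finds its violators, and updates the weights.

**Theorem 2.** Under the same assumptions, a randomized version of the algorithm solves [P] in $O(r^5\log(2r)\log(2n))$ cycles in expectation. Its coupling problems are of the form $P_c(B)$.

*Proof:* Let $X$ be the set of the $2n$ columns of the submodels. Let $f(Q)$ be the optimal value of $[P_\varepsilon]$ restricted to $Q\cup B^0\cup Y$, and let $G$ be an optimal basis. Then $f$ is monotone and $f(Q\cap G)=f(Q)$. By Lemma 1, a column violates $Q$ exactly when its reduced cost with respect to $G$ is positive. If a larger set has the same value, then $G$ is optimal for it as well, and the violators are the same. A set without violators yields an optimal basis of [P].

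Clarkson's result therefore applies. In each round the restricted submodels have at most $24r^2+r$ columns, and we equalize their numbers by adding zero columns of zero cost. Theorem 1, with the same $B^0$, finds $G$ in $O(r^4\log(2r))$ cycles. The violators are then found from (2.1). We keep the best plan found so far as the current plan. The expected number of rounds is $O(r\log(2n))$. ∎

For weakly coupled problems the dependence on $r$ can be made linear.

**Corollary 1.** Suppose in addition that the local constraints of each submodel have a strictly positive solution, and that the submodels may use their extreme points and rays as activities. Then

$$O\big(m^5\log(2m)\,(r-m+1)\log(2n)\big)$$

cycles suffice in expectation, with coupling problems of $m$ variables and $3m+2$ constraints. The work of enumerating these activities is not counted.

*Proof:* Write the local constraints of a submodel as $A_0x=b_0$, and its linking rows as $A_1$. Following Dantzig and Wolfe [8], take as activities the extreme rays of the cone

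$$\{(x,t)\ge0:A_0x=tb_0\}.$$

Each is determined by its support, which has at most $r-m+1$ elements. Hence there are at most $(n+1)^{r-m+1}$ activities.

The new submodel has the $m$ linking rows and the row $t=1$. The cone contains a strictly positive point, so it spans the subspace $A_0x=tb_0$. Since $A^i$ has rank $r$, the map $(x,t)\mapsto(t,A_1x)$ sends this subspace onto $\mathbb R^{m+1}$. The new submodel thus has rank $m+1$, and Theorem 2 applies. ∎

## 3. A Worst-case Example.

Note 1 of [2] suggests that a better basis in the direction-finding problem may speed up the original algorithm. We show that no such choice gives a polynomial bound. Parametric programs with exponentially many bases go back to Murty [20]. We use the iterated tent map, as in Yarotsky's approximation of a parabola [22], and interlace the breakpoints of two copies.

**Theorem 3.** For every $h\ge1$ there is a problem [P] with $m=1$, $r=2h+1$ and $n=3h+1$ which satisfies the non-degeneracy assumption in Lemma 2 of [2] and has the following property. Started from $y=0$, Steps 0–5 of [2] solve at least $2^{h+1}/3$ coupling problems, whichever direction-finding bases are chosen.

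*Proof:* Put $\eta=2^{-h-1}$ and $\tau(t)=\min(2t,2-2t)$. Each submodel has its own variables $\xi_0\ge0$ and $\xi_1,\dots,\xi_h\ge-1$, with the local constraints

$$\xi_j\le2\xi_{j-1},\qquad \xi_j\le2-2\xi_{j-1}\qquad(j=1,\dots,h).$$

In standard form the variables are $\xi_0$, the $\xi_j+1$, and $2h$ slacks. The first submodel has the linking row $\xi_0+y=1$ and the objective $\sum_{j\ge1}4^{-j}\xi_j$. The second has the linking row $\xi_0-y=\eta$ and the objective $2\xi_0+\sum_{j\ge1}4^{-j}\xi_j$.

Since $\tau$ has Lipschitz constant 2, the functions

$$F_j(t)=\sum_{k=j}^h4^{-k}\tau^{k-j}(t)\qquad(j=1,\dots,h)$$

are strictly increasing, where powers of $\tau$ denote iteration. Backward induction gives

$$\sum_{k\ge j}4^{-k}\xi_k\le F_j(\tau(\xi_{j-1})),$$

with equality exactly when $\xi_k=\tau(\xi_{k-1})$ for all $k\ge j$. For $0\le y\le1$, the orbit $\xi_j=\tau^j(\xi_0)$ never falls below $-1/2$ in either submodel. It is therefore feasible, and it is the unique optimal solution of the subproblem. Each sum $\sum_{j\ge1}4^{-j}\tau^j(\xi_0)$ has Lipschitz constant less than 1. Hence the total value is strictly increasing in $y$, and the optimum is at $y=1$.

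The optimal solution of a subproblem has $r$ positive variables, except when $\xi_0=0$ or some $\xi_{j-1}$ with $j\le h$ equals $1/2$. In those cases it has $r-1$. These *critical values* of $y$ are

$$2\eta,4\eta,\dots,1\quad\text{for the first submodel},\qquad \eta,3\eta,\dots,1-3\eta\quad\text{for the second}.$$

They are distinct and positive. Thus at most one of $y$ and the basic variables of two optimal bases vanishes, and exactly one does at a vertex of their coupling problem. This is the non-degeneracy assumption.

An optimal basis remains optimal wherever it is feasible, and its solution is affine in $y$. At an interior critical value some $\xi_{j-1}$ crosses $1/2$, so the optimal solution is not affine there. An optimal basis is therefore feasible on a subinterval of $[0,1]$ of length at most $3\eta$.

In Step 2 of [2] both bases are optimal at the current allocation. Step 4 replaces only basic variables of value zero, so at least one of the two bases is retained in Step 5. Every coupling problem thus changes $y$ by at most $3\eta$, and at least $1/(3\eta)$ of them are needed. ∎

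On these problems the algorithm of Section 2 needs $O(h^3)$ cycles.

## 4. An Extension to Preference Optimization.

Section 4 of [2] considers a decision-maker who wishes to maximize an implicit function $U(z^1,z^2)$, where $z^i=c^ix^i$. Only convergence is asserted there. We obtain a finite bound by applying Megiddo's parametric search [19] to our method.

Let $U$ be concave and differentiable on $\mathbb R^2$, with positive partial derivatives $U_1,U_2$. A *question* asks for the trade-off $\alpha(z)=U_2(z)/U_1(z)$ at a feasible point $z$.

**Theorem 4.** Suppose in addition that the feasible set of [P] is bounded. With at most $N\Lambda$ questions, $N\Lambda^2$ cycles and $O(\Lambda)$ further evaluations of bases or coupling problems, one can find at most three feasible plans whose convex hull contains a maximizer of $U$.

*Proof:* Fix a maximizer $z_*$ and put $\alpha_*=\alpha(z_*)$. Then $z_*$ maximizes $z^1+\alpha_*z^2$ over the feasible set.

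To *test* a weight $a>0$, find a maximizer $z_a$ of $z^1+az^2$ by Theorem 1, and ask for $\alpha(z_a)$. If $\alpha(z_a)=a$, then $z_a$ maximizes $U$ and we stop. Otherwise put $\delta=z_*-z_a$. The optimality of the two points and the concavity of $U$ give

$$\delta^1+a\delta^2\le0,\qquad \delta^1+\alpha_*\delta^2\ge0,\qquad \delta^1+\alpha(z_a)\delta^2\ge0 .$$

Suppose $\alpha(z_a)>a$. Then $\delta^2\ge0$. If $\delta^2>0$, we get $\alpha_*\ge a$. If $\delta^2=0$, then $\delta=0$ and $\alpha_*=\alpha(z_a)>a$. In both cases

$$\alpha_*\ge a,\qquad z_*^2\ge z_a^2 .\tag{4.1}$$

If $\alpha(z_a)<a$, both inequalities are reversed. Starting from $(0,\infty)$, we can therefore maintain a non-empty open interval $(a_-,a_+)$ whose closure contains $\alpha_*$. Each tested weight inside the interval becomes one of its ends.

The proofs of Lemmas 3 and 4 and of Theorem 1 remain valid when the sets $G$, ordered by $w(G)$, take the place of pairs, and a simplex pivot takes the place of the exchange in Lemma 2. Run this version, from a feasible basis supplied by $P_c(B^0)$, for the objective $z^1+az^2$ with $a$ unspecified.

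Feasibility and ratio tests do not depend on $a$. A cycle has two comparisons of values and $N-d$ signs of reduced costs. Each is decided by one affine function of $a$; in a lexicographic comparison this is the first component which is not identically zero, if there is one. If the function changes sign in the current interval, we test its root. Its sign is then constant on the new interval. A cycle thus needs at most $N$ tests.

At every moment the run agrees with the actual run for each $a\in(a_-,a_+)$. It therefore ends within $\Lambda$ cycles, at a point $z$ which is optimal for all weights in the final interval and, by continuity, for its finite ends.

If $a_-<\alpha_*<a_+$, then $(z_*^1-z^1)+a(z_*^2-z^2)$ is non-positive near $\alpha_*$ and zero at $\alpha_*$. Hence $z_*=z$.

If $\alpha_*=a_-$, this weight has been tested. The points $z_{a_-}$, $z_*$ and $z$ are all optimal for it, and so lie on one line. By (4.1) and the optimality of $z$ for slightly larger weights, $z_{a_-}^2\le z_*^2\le z^2$. Thus $z_*$ lies between $z_{a_-}$ and $z$. The case $\alpha_*=a_+$ is symmetric.

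The final plan and the plans of the tested ends of the interval therefore have the required property. ∎
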